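# The Logic of Iterated Ensconcement-based Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams' ensconcement-based contraction turns a ranked belief base into another one, so it can be applied repeatedly. We axiomatically characterize the changes that this process induces on a consistent belief set, when the base is not given and may be infinite and contain auxiliary atoms. For one step we obtain exactly the withdrawals that lie between severe withdrawal and AGM contraction and depend monotonically on the latter. For arbitrary finite sequences, four further postulates are necessary and sufficient, and no postulates on sequences of bounded length can replace them. In propositional logic with infinitely many atoms, the same postulates determine which finite sets of observations can come from an ordinary finite consistent base. We also characterize the iterated operators generated by a finite consistent base without auxiliary atoms.

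## Introduction

The logic of theory change asks which laws govern an agent who gives up beliefs. The answer of Alchourrón, Gärdenfors and Makinson (1985), the AGM model, concerns logically closed sets of sentences, and its contractions can be constructed from an epistemic entrenchment (Gärdenfors and Makinson 1988). The same relation also yields *severe withdrawal* (Rott and Pagnucco 1999), which abandons the contested postulate of recovery but discards a great deal. According to the interpolation thesis of Lindström and Rabinowicz (1991), reasonable contractions lie between these two.

Williams (1994) replaced entrenchment by *ensconcement*, a ranking of a belief base, and defined two operations on it: brutal contraction and ensconcement-based contraction. Garapa, Fermé and Reis (2016) showed that, for bounded ensconcements, the logical closure of a brutal contraction is a severe withdrawal, and they characterized the withdrawals so obtained. The parallel statement for the other operation is false: its closure need not be an AGM contraction. Ensconcement-based contraction has been axiomatized as a single step on a given base (Fermé, Krevneris and Reis 2008; Fermé, Garapa and Reis 2017). This leaves two questions. Which laws do the agent's *beliefs* obey when the base is not given? And which laws do they obey when the operation is repeated?

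We answer both questions for consistent belief sets. In the main results the base may contain auxiliary atoms, which occur neither in the inputs nor in the beliefs observed. The one-step answer (Theorem 5) is a monotone form of the interpolation thesis. The main theorem (Theorem 8) gives complete postulates for all finite sequences of contractions. Every policy that satisfies them can be carried out by deleting sentences from one fixed ranked base, with nothing ever added or reranked.

The programme of characterizing the closure of an operation on an unknown base is due to Hansson (1993), who carried it out for a single partial meet contraction of a finite base. Booth et al. (2010) unify severe withdrawal and AGM contraction by means of a second ordering of worlds. Their operators perform one step and satisfy conjunctive overlap, which fails here. The postulates for iterated contraction of Chopra et al. (2008), Hild and Spohn (2008), and Konieczny and Pino Pérez (2017) include recovery at every step.

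The next section fixes the background. We then treat single contractions, iterated contractions and finite bases, in that order. All proofs are in the appendix.

## Background

### Formal preliminaries

The language $\mathcal L$ is closed under the truth-functional connectives. Its consequence operator $Cn$ is Tarskian, supraclassical and compact, and satisfies deduction. We write $X\vdash\alpha$ for $\alpha\in Cn(X)$. A *world* is a maximal consistent set, and $[X]$ is the set of worlds that satisfy $X$. A *belief set* is a set closed under $Cn$. **Throughout, $K$ is a consistent belief set.**

For a set $T$ of new atoms, $\mathcal L[T]$ is the truth-functional closure of $\mathcal L\cup T$. Its worlds are the worlds of $\mathcal L$ combined with arbitrary truth values for $T$. The resulting consequence operator is compact and conservative over $\mathcal L$, and we denote it by $Cn$ too.

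The letters $\mu,\pi,\rho,\sigma,\tau$ denote finite sequences of sentences of $\mathcal L$. Juxtaposition is concatenation, $\varepsilon$ is the empty sequence, and each sequence counts as a prefix of itself.

### Epistemic Entrenchment

An *epistemic entrenchment* related to $K$ is a relation $\le$ on $\mathcal L$ such that:

**(EE1)** $\le$ is transitive.

**(EE2)** If $\alpha\vdash\beta$, then $\alpha\le\beta$.

**(EE3)** $\alpha\le\alpha\wedge\beta$ or $\beta\le\alpha\wedge\beta$.

**(EE4)** $\alpha\notin K$ iff $\alpha\le\beta$ for all $\beta$.

**(EE5)** If $\beta\le\alpha$ for all $\beta$, then $\vdash\alpha$.

It determines an AGM contraction $\div_G$ and a severe withdrawal $\div_R$. Both return $K$ when $\vdash\alpha$, and otherwise

$$K\div_G\alpha=\{\beta\in K:\alpha<\alpha\vee\beta\},\qquad K\div_R\alpha=\{\beta\in K:\alpha<\beta\}.$$

We use some standard facts (Gärdenfors and Makinson 1988; Rott and Pagnucco 1999). The relation $\le$ is a total preorder. Both operators return $K$ when $\alpha\notin K$. If $\nvdash\alpha$, then $K\div_R\alpha=\{\beta:\alpha<\beta\}$ is a belief set not containing $\alpha$, and

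$$K\div_G\alpha=K\cap Cn((K\div_R\alpha)\cup\{\neg\alpha\}).$$

AGM contraction satisfies:

**(Recovery)** $K\subseteq Cn((K\div\alpha)\cup\{\alpha\})$.

**(Conjunctive overlap)** $(K\div\alpha)\cap(K\div\beta)\subseteq K\div(\alpha\wedge\beta)$.

### Ensconcement

An *ensconcement* is a set $A$ of sentences with a total preorder $\preceq$ such that:

**($\preceq$1)** No non-tautological $\beta\in A$ follows from $\{\alpha\in A:\beta\prec\alpha\}$.

**($\preceq$2)** The tautologies in $A$ are strictly above its other members.

**($\preceq$3)** The tautologies in $A$ are tied.

We do not assume boundedness. An *upper set* is a subset of $A$ closed upwards under $\preceq$. The proper cut of $\alpha$ is

$$cut_A(\alpha)=\{\beta\in A:\{\gamma\in A:\beta\preceq\gamma\}\nvdash\alpha\}.$$

**Definition 1** (Williams 1994). The *ensconcement-based contraction* of $A$ by $\alpha$ is

$$A-\alpha=\{\beta\in A:\ \vdash\alpha\ \text{ or }\ cut_A(\alpha)\vdash\alpha\vee\beta\}.$$

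Every subset of $A$ is an ensconcement under the restricted ordering. We can therefore put $A-\varepsilon=A$ and $A-\sigma\alpha=(A-\sigma)-\alpha$.

Mercado, Grimaldi and Rodriguez (2023) point out a flaw in the original theorems linking ensconcement to entrenchment. Our proofs do not use those theorems.

## Ensconcement-generated Withdrawals

In this section we define the operators to be studied and characterize their one-step behaviour.

**Definition 2.** An *iterated operator* on $K$ assigns a set $K_\sigma\subseteq\mathcal L$ to each sequence $\sigma$, with $K_\varepsilon=K$. Its *stage* $\sigma$ is the operator $\alpha\mapsto K_{\sigma\alpha}$ on $K_\sigma$. It is *ensconcement-generated* if there is an ensconcement $(A,\preceq)$ in some $\mathcal L[T]$ such that

$$K_\sigma=Cn(A-\sigma)\cap\mathcal L\quad\text{for all }\sigma.$$

A one-step operator on $K$ is *ensconcement-generated* if it is stage $\varepsilon$ of such an operator.

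**Example 3.** Let $A=\{p,q\}$, with $p$ and $q$ tied. Then $A-(p\to q)=\{p\}$, $A-(q\to p)=\{q\}$ and $A-(p\leftrightarrow q)=\emptyset$. The generated operator violates recovery. It also violates conjunctive overlap, as $p\vee q$ shows.

The following postulates are all familiar (Rott 1992; Hansson 1999; Rott and Pagnucco 1999):

**(÷1)** $K\div\alpha=Cn(K\div\alpha)$.

**(÷2)** $K\div\alpha\subseteq K$.

**(÷3)** If $\alpha\notin K$ or $\vdash\alpha$, then $K\subseteq K\div\alpha$.

**(÷4)** If $\nvdash\alpha$, then $\alpha\notin K\div\alpha$.

**(÷6)** If $\vdash\alpha\leftrightarrow\beta$, then $K\div\alpha=K\div\beta$.

**(÷7c)** If $\beta\in K\div(\alpha\wedge\beta)$, then $K\div\alpha\subseteq K\div(\alpha\wedge\beta)$.

**(÷7p)** If $\alpha\in K\div(\alpha\wedge\beta)$, then $\alpha\in K\div(\alpha\wedge\beta\wedge\gamma)$.

**(÷8)** If $\alpha\notin K\div(\alpha\wedge\beta)$, then $K\div(\alpha\wedge\beta)\subseteq K\div\alpha$.

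This is the AGM list without recovery, and with (÷7c) and (÷7p) in place of conjunctive overlap.

**Definition 4.** A *monotone withdrawal* is an operator that satisfies these eight postulates.

The name is explained by the third condition below.

**Theorem 5.** For an operator $\div$ on a consistent belief set $K$, the following are equivalent:

1. $\div$ is ensconcement-generated.
2. $\div$ is a monotone withdrawal.
3. $\div$ satisfies (÷1), and there is an epistemic entrenchment related to $K$ such that, for all $\alpha$ and $\gamma$,
$$K\div_R\alpha\subseteq K\div\alpha\subseteq K\div_G\alpha,$$
$$K\div_G\alpha\subseteq K\div_G\gamma\ \text{ implies }\ K\div\alpha\subseteq K\div\gamma.$$

The auxiliary atoms are needed for this equivalence.

**Example 6.** Take a language with four worlds $w_0,\dots,w_3$, in decreasing order of plausibility, and let $[K]=\{w_0\}$. If the first counter-model of $\alpha$ is $w_j$ with $j\ge1$, let $[K\div\alpha]=\{w_0,w_{j-1},w_j\}$. Otherwise let $K\div\alpha=K$. Condition 3 holds.

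Let $\alpha_j$ be false exactly at $w_j$, and suppose that $A\subseteq\mathcal L$ generates $\div$. Every member of $A-\alpha_3$ is true at $w_2$, and so belongs to $A-\alpha_2$. But $w_1$ satisfies $K\div\alpha_2$ and not $K\div\alpha_3$, a contradiction.

## Iterated Ensconcement-generated Withdrawals

Each stage of an iterated operator reveals an ordering of sentences. We define

$$\alpha<_\sigma\beta\quad\text{iff}\quad\nvdash\alpha\ \text{ and }\ \beta\in K_{\sigma(\alpha\wedge\beta)},$$

and write $\beta\le_\sigma\alpha$ when $\alpha<_\sigma\beta$ fails.

**Definition 7.** A non-tautological entry $\alpha$ of $\tau$ is a *peak of $\tau$ over $\rho$* if $\delta<_\rho\alpha$ for every earlier entry $\delta$ of $\tau$. The sequence $\tau$ *covers* $\gamma_1\dots\gamma_n$ *over* $\rho$ if, for each $i$, there is a peak $\alpha$ of $\tau$ over $\rho$ such that

$$\gamma_1,\dots,\gamma_i\le_\rho\alpha\qquad\text{and}\qquad(\alpha\to\gamma_i)\in K_{\rho\gamma_1\dots\gamma_i}.$$

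Thus reinstating $\alpha$ would restore $\gamma_i$, and nothing more entrenched than $\alpha$ has been contracted on the way.

### Axiomatic characterization

We need four postulates that connect different stages:

**(Idleness)** If $\alpha\notin K_\sigma$ or $\vdash\alpha$, then $K_{\sigma\alpha\tau}=K_{\sigma\tau}$.

**(Reciprocity)** If $(\alpha\leftrightarrow\gamma)\in K_{\sigma(\alpha\wedge\gamma)}$, then $K_{\sigma\alpha\tau}=K_{\sigma\gamma\tau}$.

**(Upper preservation)** If $\alpha<_\sigma\chi$, then $\beta<_{\sigma\alpha}\chi$ iff $\beta<_\sigma\chi$.

**(Covering)** If $\tau$ covers $\sigma$ over $\rho$, then $K_{\rho\tau}\subseteq K_{\rho\sigma}$.

Idleness says that a vacuous contraction has no later effect. Reciprocity, named after the analogous rule of nonmonotonic reasoning, makes two inputs interchangeable when their equivalence survives the contraction of their conjunction. Upper preservation leaves the ordering intact above the contracted sentence.

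Covering compares the losses along two sequences. For example, if $\alpha$ and $\gamma$ are equally entrenched non-tautologies, it gives $K_{\alpha\wedge\gamma}\subseteq K_{\alpha\gamma}$. If $\alpha_0<_\varepsilon\dots<_\varepsilon\alpha_n$ are non-tautologies, it gives $K_{\alpha_0\alpha_1\dots\alpha_n}\subseteq K_{\alpha_1\dots\alpha_n}$.

**Theorem 8** (Axiomatic characterization of iterated ensconcement-generated withdrawals). An iterated operator on a consistent belief set is ensconcement-generated if and only if all its stages are monotone withdrawals and it satisfies *idleness*, *reciprocity*, *upper preservation* and *covering*.

The proof stores a block of sentences for every possible history, with the blocks of longer histories below those of their prefixes. A contraction keeps the blocks of the histories that are still possible. It may also keep other blocks, but covering guarantees that these add no beliefs. Labelling sentences with new atoms is an old device (compare de Kleer 1986).

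### The role of covering

With recovery, covering is redundant.

**Corollary 9.** An iterated operator on a consistent belief set, all of whose stages are AGM contractions, is ensconcement-generated if and only if it satisfies *idleness*, *reciprocity* and *upper preservation*.

Without recovery, arbitrarily long instances of covering are needed.

**Theorem 10.** For every $n$ there is an iterated operator on a consistent belief set, in a finite propositional language, such that:

**(a)** it satisfies all the conditions of Theorem 8 except *covering*, which it violates;

**(b)** for every $\rho$ there is a finite ensconcement $A_\rho$ in that language with $K_{\rho\sigma}=Cn(A_\rho-\sigma)$ for all $\sigma$ of length at most $n$.

Hence covering cannot be replaced, for all languages at once, by postulates that examine only a bounded number of contractions from each stage. This holds even if infinitely many such postulates are allowed.

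## Finite Bases without Auxiliary Atoms

Theorem 8 also describes ordinary finite bases. Call a finite set of statements of the forms $\beta\in K_\sigma$ and $\beta\notin K_\sigma$ a *report*.

**Corollary 11.** Let $\mathcal L$ be a classical propositional language with infinitely many atoms. A report holds for $K_\sigma=Cn(A-\sigma)$, for some finite consistent ensconcement $A\subseteq\mathcal L$, if and only if it holds for some iterated operator on a consistent belief set that satisfies the conditions of Theorem 8. This property of reports is decidable.

So, in such a language, the postulates imply every law of finite consistent ensconcements whose violations are witnessed by reports.

Reproducing a whole operator with one finite base in $\mathcal L$ requires more. Call $\beta$ a *generator* if $Cn(\beta)=K_\tau$ for some $\tau$.

**(Finitude)** There are only finitely many sets $K_\sigma$, and each is the closure of a single sentence.

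**(Retention)** If $\beta\in K_\sigma$ is a generator and $\alpha\vee\beta\in K_{\sigma\alpha}$, then $\beta\in K_{\sigma\alpha}$.

**(Rigidity)** If $\beta,\gamma\in K_\sigma$ are generators, then $\beta<_\sigma\gamma$ iff $\beta<_\varepsilon\gamma$.

Retention says that generators are treated as in AGM contraction. Rigidity says that they keep their relative order while they are believed. Finitude, and the idea of forming a base from generators, are adapted from Hansson (1993).

**Theorem 12.** An iterated operator on a consistent belief set has the form $K_\sigma=Cn(A-\sigma)$ for a finite ensconcement $A\subseteq\mathcal L$ if and only if all its stages are monotone withdrawals and it satisfies *upper preservation*, *finitude*, *retention* and *rigidity*.

## Conclusions

For consistent belief sets, and with auxiliary atoms allowed in the base, ensconcement-based contraction generates exactly the monotone withdrawals between severe withdrawal and AGM contraction. Four further postulates characterize its iteration. One of them, covering, is redundant for AGM stages but admits no bounded replacement in general. We have also characterized generation by a finite base in the original language. The results do not cover inconsistent initial beliefs, and they do not characterize generation by an infinite base without auxiliary atoms.

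## Appendix: Proofs

### Previous Lemmas

**Lemma 13.** Let $B$ be an ensconcement and $\nvdash\alpha$.

**(a)** $cut_B(\alpha)$ is the largest upper set of $B$ that does not imply $\alpha$.

**(b)** $cut_B(\alpha)\subseteq B-\alpha$. If $\alpha\vdash\delta$, then $B-\alpha\vdash\delta$ iff $cut_B(\alpha)\vdash\delta$.

**(c)** $B-(\alpha\wedge\beta)\vdash\beta$ iff $cut_B(\alpha)\vdash\beta$.

**(d)** An upper set $C$ of $B$ with $C\nvdash\alpha$ is an upper set of $B-\alpha$. If also $C\vdash\beta$ and $\nvdash\beta$, then $cut_{B-\alpha}(\beta)=cut_B(\beta)$.

*Proof.* (a) The cut is an upper set and includes every upper set not implying $\alpha$. A non-empty finite subset of it has a least member $\beta$, so it lies in $\{\gamma:\beta\preceq\gamma\}$ and does not imply $\alpha$. Apply compactness.

(b) The inclusion is immediate. If $B-\alpha\vdash\delta$, then $cut_B(\alpha)\cup\{\neg\alpha\}\vdash\delta$. Since $\alpha\vdash\delta$, the cut implies $\delta$.

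(c) Let $C=cut_B(\alpha\wedge\beta)$, which includes $cut_B(\alpha)$. By (b), the left side says that $C\vdash\beta$. In that case $C\nvdash\alpha$, so $C=cut_B(\alpha)$. The converse follows from the inclusion.

(d) We have $C\subseteq cut_B(\alpha)\subseteq B-\alpha\subseteq B$. Upper sets form a chain. So if $C\vdash\beta$, then in both bases the upper sets not implying $\beta$ are the upper sets of $C$ not implying $\beta$. ∎

For a one-step operator and $\nvdash\alpha$, put

$$S(\alpha)=\{\beta:\beta\in K\div(\alpha\wedge\beta)\},\qquad M(\alpha)=[S(\alpha)\cup\{\neg\alpha\}].$$

Write $\alpha<\beta$ if $\nvdash\alpha$ and $\beta\in S(\alpha)$. At stage $\sigma$ of an iterated operator we write $S_\sigma$ and $M_\sigma$.

**Lemma 14.** Let $\div$ be a monotone withdrawal and $\nvdash\alpha$.

**(a)** $S(\alpha)$ is a belief set not containing $\alpha$. Hence $M(\alpha)\ne\emptyset$.

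**(b)** If $\beta\notin S(\alpha)$, then $S(\alpha)\subseteq S(\beta)$. For $\nvdash\beta$, we have $\alpha<\beta$ iff $S(\beta)\subsetneq S(\alpha)$. Hence $<$ is asymmetric and transitive.

**(c)** $\alpha\vee\beta\in K\div\alpha$ iff $\alpha\vee\beta\in S(\alpha)$. Moreover, $S(\alpha)\subseteq K\div\alpha\subseteq Cn(S(\alpha)\cup\{\neg\alpha\})$.

**(d)** If $\gamma\notin S(\alpha)$ and $(\alpha\to\gamma)\in K\div\gamma$, then $S(\gamma)=S(\alpha)$, $M(\gamma)\subseteq M(\alpha)$ and $K\div\alpha\subseteq K\div\gamma$.

*Proof.* We use (÷1) and (÷6) tacitly.

(a) $S(\alpha)$ contains the tautologies, omits $\alpha$ by (÷4), and is closed under conjunction by (÷7p). Let $\beta\in S(\alpha)$ and $\beta\vdash\gamma$. Then $K\div(\alpha\wedge\beta)=K\div((\alpha\wedge\gamma)\wedge\beta)$ contains $\gamma$ but not $\alpha$. By (÷8), $\gamma\in K\div(\alpha\wedge\gamma)$. Closure follows by compactness.

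(b) Let $\beta\notin S(\alpha)$ and $\gamma\in S(\alpha)$. By (÷7p), $\gamma$ belongs to $H=K\div(\alpha\wedge\beta\wedge\gamma)$. If $\beta\in H$, then $\alpha\notin H$, and (÷8) gives $\beta\in K\div(\alpha\wedge\beta)$, a contradiction. So $\beta\notin H$, and (÷8) gives $\gamma\in K\div(\beta\wedge\gamma)$.

This proves the first assertion and the "if" part of the second. If $\alpha<\beta$ and $\nvdash\beta$, then $\alpha\notin S(\beta)$ by (÷4). So $S(\beta)\subseteq S(\alpha)$, and $\beta$ shows that the inclusion is proper.

(c) The equivalence holds because $\alpha\wedge(\alpha\vee\beta)$ is equivalent to $\alpha$, and it gives the second inclusion. If $\beta\in S(\alpha)$, then $\alpha\notin K\div(\alpha\wedge\beta)$, so $\beta\in K\div\alpha$ by (÷8).

(d) By (c), $(\alpha\to\gamma)\in S(\gamma)$, so $\alpha\notin S(\gamma)$. Now (b) gives $S(\gamma)=S(\alpha)$, and $M(\gamma)\subseteq M(\alpha)$ follows.

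Put $\delta=\alpha\vee\gamma$. Since $\delta\wedge(\alpha\to\gamma)$ is equivalent to $\gamma$, we have $\delta\notin S(\alpha)$. By (c), $\delta\notin K\div\alpha=K\div(\delta\wedge\alpha)$. Hence $K\div\alpha\subseteq K\div\delta$ by (÷8), and $K\div\delta\subseteq K\div\gamma$ by (÷7c). ∎

**Lemma 15.** Suppose that all stages are monotone withdrawals and upper preservation holds. Let $\mu=\gamma_1\dots\gamma_k$.

**(a)** We have $\gamma_i<_\rho\chi$ for all $i$ iff $\gamma_i<_{\rho\gamma_1\dots\gamma_{i-1}}\chi$ for all $i$. In that case $\beta<_{\rho\mu}\chi$ iff $\beta<_\rho\chi$, for every $\beta$, and $S_{\rho\mu}(\chi)=S_\rho(\chi)$ if $\nvdash\chi$.

**(b)** If $\nvdash\alpha$, $k\geq1$ and $\gamma_1,\dots,\gamma_k\le_\rho\alpha$, then $S_\rho(\alpha)\subseteq S_{\rho\gamma_1\dots\gamma_{k-1}}(\gamma_k)$.

*Proof.* (a) The two equivalences follow from upper preservation by simultaneous induction on $k$. For the equality it suffices to treat one step, with $\gamma<_\rho\chi$.

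If $\gamma<_\rho\beta$, then $\chi<_{\rho\gamma}\beta$ iff $\chi<_\rho\beta$, by upper preservation. Otherwise $\beta<_\rho\chi$ by Lemma 14(b), and so also $\beta<_{\rho\gamma}\chi$. By asymmetry, $\beta$ then belongs to neither set.

(b) If $\chi\in S_\rho(\alpha)$, then $\gamma_i<_\rho\chi$ for all $i$ by Lemma 14(b). Apply (a). ∎

**Lemma 16.** Every ensconcement-generated iterated operator satisfies the conditions of Theorem 8.

*Proof.* Fix $\rho$ and let $B=A-\rho$. By Lemma 13(c), $\alpha<_\rho\beta$ iff $\nvdash\alpha$ and $cut_B(\alpha)\vdash\beta$.

**Basic postulates and idleness.** (÷1), (÷2) and (÷6) are immediate, and (÷4) follows from Lemma 13(a,b). If $B\nvdash\alpha$ or $\vdash\alpha$, then $B-\alpha=B$. This gives (÷3) and idleness.

**(÷7p).** We may assume $\nvdash\alpha$. If $B-(\alpha\wedge\beta)\vdash\alpha$, then $cut_B(\alpha\wedge\beta)\vdash\alpha$. This cut is included in $cut_B(\alpha\wedge\beta\wedge\gamma)$.

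**(÷8).** If $B-(\alpha\wedge\beta)\nvdash\alpha$, then $cut_B(\alpha\wedge\beta)$ does not imply $\alpha$, so it equals $cut_B(\alpha)$. Definition 1 gives $B-(\alpha\wedge\beta)\subseteq B-\alpha$.

**Reciprocity and (÷7c).** We may assume $\nvdash\alpha\wedge\gamma$. By Lemma 13(b), the hypothesis of reciprocity says that $cut_B(\alpha\wedge\gamma)\vdash\alpha\leftrightarrow\gamma$. This cut then implies neither sentence, so it is the cut of both, and $B-\alpha=B-\gamma$. Taking $\gamma=\alpha\wedge\beta$ gives (÷7c).

**Upper preservation.** Let $C=cut_B(\alpha)$ imply $\chi$. If $\vdash\beta$, both comparisons fail. If $C\nvdash\beta$, then $C$ is included in the cut of $\beta$ in both $B$ and $B-\alpha$, so both comparisons hold. Otherwise these two cuts coincide by Lemma 13(d).

**Covering.** Let $\tau$ cover $\gamma_1\dots\gamma_n$ over $\rho$, and let $\beta\in B-\tau$. Assume inductively that $\beta\in B'=B-\gamma_1\dots\gamma_{i-1}$. Let $\alpha$ be the peak provided for $\gamma_i$, let $\mu\alpha$ be the corresponding prefix of $\tau$, and put $C=cut_B(\alpha)$.

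By Lemma 15(a), the cut used at each step of $\mu$ implies $\alpha$. So $cut_{B-\mu}(\alpha)=C$ by Lemma 13(d), and hence $C\vdash\alpha\vee\beta$.

Since $C$ implies none of $\gamma_1,\dots,\gamma_i$, Lemma 13(a,d) gives $C\subseteq cut_{B'}(\gamma_i)$. The latter cut implies $\alpha\to\gamma_i$ by Lemma 13(b). It therefore implies $\gamma_i\vee\beta$, and $\beta\in B'-\gamma_i$. ∎

### Proofs

**Proof of Theorem 5**

(1 ⇒ 2) This follows from Lemma 16.

(2 ⇒ 3) Let $\alpha\le\beta$ mean that $\beta<\alpha$ fails. By asymmetry, its strict part is $<$. Lemma 14(b) gives (EE1), and Lemma 14(a) gives (EE2), (EE3) and (EE5). For (EE4), note that $S(\beta)\subseteq K=S(\bot)$ for every non-tautological $\beta$.

Interpolation follows from Lemma 14(c), (÷2) and (÷3). Suppose that $K\div_G\alpha\subseteq K\div_G\gamma$. We may assume $\gamma\in K\setminus Cn(\emptyset)$, since otherwise $K\div\gamma=K$. Then $\gamma\notin K\div_G\alpha$, so $\nvdash\alpha$ and $\gamma\notin S(\alpha)$. Also $\alpha\to\gamma$ belongs to $K\div_G\alpha$, and hence to $K\div_G\gamma$. This means that it belongs to $S(\gamma)\subseteq K\div\gamma$. Apply Lemma 14(d).

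(3 ⇒ 1) Let $E=K\setminus Cn(\emptyset)$. In this part, let $S(\alpha)=K\div_R\alpha$ and define $M(\alpha)$ from it. For each $\alpha\in E$, take new atoms $u_\alpha,t_\alpha$ and put into $A$ the sentences

$$u_\alpha\wedge\alpha,\qquad\alpha\vee t_\alpha,\qquad t_\alpha\wedge\psi\quad(\psi\in K\div\alpha).$$

Rank the first two kinds by the entrenchment of $\alpha$, splitting each degree into two ranks with the second kind above the first. Tie all sentences of the third kind at the bottom.

Each sentence can be falsified while all higher ones are true. Make its new atom false and all other new atoms true, and use a world of $M(\alpha)$ for the second kind and a world of $K$ for the others. Thus $A$ is an ensconcement without tautologies.

New atoms occur only positively, so the consequences in $\mathcal L$ of a subset of $A$ are found by making them all true. In particular $Cn(A)\cap\mathcal L=K$, and inputs outside $E$ leave both $A$ and $K$ unchanged.

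Let $\gamma\in E$. The upper set

$$C=\{u_\alpha\wedge\alpha:\gamma<\alpha\}\cup\{\alpha\vee t_\alpha:\gamma\le\alpha\}$$

has $S(\gamma)$ as its set of consequences in $\mathcal L$. Every larger upper set contains $u_\gamma\wedge\gamma$, so $C=cut_A(\gamma)$.

No sentence of the first kind outside $C$ survives, because its atom does not occur in $C$. Every $t_\gamma\wedge\psi$ survives, because $K\div\gamma\subseteq K\div_G\gamma$.

If $t_\alpha\wedge\psi$ survives, then $C\cup\{\neg\gamma\}\vdash t_\alpha$. This requires $\gamma\le\alpha$ and $M(\gamma)\subseteq[\neg\alpha]$, and the latter excludes $\gamma<\alpha$. Hence $M(\gamma)\subseteq M(\alpha)$, so $K\div_G\alpha\subseteq K\div_G\gamma$ and $\psi\in K\div\alpha\subseteq K\div\gamma$. As $S(\gamma)\subseteq K\div\gamma$, we conclude that $Cn(A-\gamma)\cap\mathcal L=K\div\gamma$. ∎

**Proof of Theorem 8**

*From ensconcement to postulates.* This is Lemma 16.

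*From postulates to ensconcement.* Put $E_\sigma=K_\sigma\setminus Cn(\emptyset)$.

**Step 1: Histories.** Call $\alpha,\gamma\in E_\sigma$ *similar at* $\sigma$ if $S_\sigma(\alpha)=S_\sigma(\gamma)$ and $M_\sigma(\alpha)=M_\sigma(\gamma)$. Then $(\alpha\leftrightarrow\gamma)\in S_\sigma(\alpha)$, that is, $(\alpha\leftrightarrow\gamma)\in K_{\sigma(\alpha\wedge\gamma)}$. So reciprocity applies to similar sentences. Choose a set $R_\sigma$ of representatives of the similarity classes.

The *histories* are generated as follows: $\varepsilon$ is a history, and $h\gamma$ is one whenever $h$ is a history and $\gamma\in R_h$. A pair $(h,\gamma)$ is a *step* of the history $g$ if $h\gamma$ is a prefix of $g$.

Order each $R_h$ linearly so that $\gamma$ comes before $\delta$ whenever

$$\delta<_h\gamma,\qquad\text{or}\qquad S_h(\gamma)=S_h(\delta)\ \text{ and }\ M_h(\gamma)\subsetneq M_h(\delta).$$

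These requirements form a strict partial order by Lemma 14(b), so such an ordering exists. Let $\lhd$ be the resulting lexicographic order on histories, with proper prefixes first.

For histories $g=\rho\tau$ and $s=\rho\sigma$ with longest common prefix $\rho$, say that *$g$ covers $s$* if $\tau$ covers $\sigma$ over $\rho$. We claim:

**(H)** If $g$ covers $s$, then $K_g\subseteq K_s$, and either $s=g$ or $s\lhd g$.

The inclusion is the covering postulate. The rest is clear if $\sigma$ is empty. Otherwise $\tau$ has a peak, so both sequences are non-empty, and their first entries $\gamma$ (of $\sigma$) and $\delta$ (of $\tau$) are distinct members of $R_\rho$.

Let $\alpha$ be the peak provided for $\gamma$. Lemma 14(d) gives $S_\rho(\gamma)=S_\rho(\alpha)$ and $M_\rho(\gamma)\subseteq M_\rho(\alpha)$. If $\alpha$ is the first entry $\delta$, the inclusion is proper, because $\gamma$ and $\delta$ are not similar. Otherwise $\delta<_\rho\alpha$, and so $\delta<_\rho\gamma$. In both cases $\gamma$ comes before $\delta$.

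**Step 2: Positions.** All members of $E_\varepsilon$ are *fresh* at $\varepsilon$. A member of $E_{h\gamma}$ is *fresh* at $h\gamma$ if it is not in $S_h(\gamma)$. By Lemma 14(c), the remaining members of $E_{h\gamma}$ form the set $S_h(\gamma)\setminus Cn(\emptyset)$. Define the *position* of a sentence at a history by

$$p(h,\psi)=(h,S_h(\psi))\quad\text{if $\psi$ is fresh at $h$},$$
$$p(h\gamma,\psi)=p(h,\psi)\quad\text{if }\psi\in S_h(\gamma)\setminus Cn(\emptyset).$$

Order the positions linearly: $(\pi,S)$ is above $(\pi',S')$ if $\pi\lhd\pi'$, or if $\pi=\pi'$ and $S\subsetneq S'$. Then:

**(P1)** If $p(h,\psi)=(\pi,S)$, then $\pi$ is a prefix of $h$. If $h=\rho\mu$ and $\pi$ is a prefix of $\rho$, then $S=S_\rho(\psi)$ and $\delta<_\rho\psi$ for every entry $\delta$ of $\mu$.

**(P2)** For $\psi,\chi\in E_h$, $p(h,\chi)$ is above $p(h,\psi)$ iff $\psi<_h\chi$.

For (P1), the definition gives $S=S_\pi(\psi)$ and $\delta<_{h'}\psi$ for every step $(h',\delta)$ of $h$ after $\pi$. Apply Lemma 15(a).

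We prove (P2) by induction on the history. If both sentences are fresh, it is Lemma 14(b). Suppose that $\chi$ is not fresh at $h\gamma$. By upper preservation, $\psi<_{h\gamma}\chi$ iff $\psi<_h\chi$. If $\psi$ is not fresh either, the induction hypothesis applies. If $\psi$ is fresh, then $\chi\in S_h(\gamma)\subseteq S_h(\psi)$, and both sides of (P2) hold. In the remaining case, where only $\chi$ is fresh, both sides fail by asymmetry.

**Step 3: The ensconcement.** For each position $q$ take two new atoms $u_q,v_q$. If $q=(\pi,S)$, they are *atoms of $\pi$*. The base $A$ has two kinds of sentences:

- *Belief sentences* $u_{p(h,\psi)}\wedge\psi$, for each history $h$ and each $\psi\in E_h$. We call $\psi$ the *content*.
- *Guards* $v_{p(h,\alpha)}\wedge(\alpha\vee t)$, for each history $g$, each step $(h,\alpha)$ of $g$ and each atom $t$ of $g$.

The first conjunct of a sentence is its *tag*, and the index of the tag is its position. Rank the sentences by position. At each position, tie the guards, tie the belief sentences, and put the guards above the belief sentences.

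*Block $\pi$* consists of the sentences whose tags are atoms of $\pi$. By (P1) and (÷2), the sentences $\psi$ and $\alpha$ used in block $\pi$ belong to $K_\pi\subseteq K$.

Take a world of $K$, make one new atom false, and make the others true. This falsifies exactly the sentences that have that atom as their tag. Hence $A$ is an ensconcement without tautologies. Making all new atoms true shows:

**(C)** For $X\subseteq A$, the set $Cn(X)\cap\mathcal L$ is the closure of the contents of the belief sentences in $X$.

**Step 4: The invariants.** For a history $s$, let $B_s=A-s$. Let $U_s$ be the part of $B_s$ that lies in block $s$ or in higher blocks. We prove the following by induction on $s$.

**(I1)** $B_s$ includes block $g$ whenever $s$ is a prefix of $g$.

**(I2)** $U_s$ meets only blocks of prefixes of $s$. Its belief sentences are exactly the sentences $u_{p(s,\psi)}\wedge\psi$ with $\psi\in E_s$, and it contains all guards at their positions.

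**(I3)** If $U_s$ contains a guard at $(\pi,S)$, then no entry of $s$ after $\pi$ belongs to $S$, and the sentences of $B_s$ above that guard imply every member of $S$.

**(I4)** If $B_s\setminus U_s$ meets block $g$, then $g$ covers $s$.

For guards in block $s$ itself, (I3) follows from (I2) and (P2). With this remark, all four statements hold for $s=\varepsilon$.

Assume that they hold for $s$. By (I2), (I4), (H) and (C),

$$Cn(B_s)\cap\mathcal L=K_s.\tag{1}$$

For any $\gamma\in E_s$, let $C$ be the set of sentences of $B_s$ strictly above $u_{p(s,\gamma)}\wedge\gamma$. Then $C\subseteq U_s$. By (I2) and (P2), its contents form the set $S_s(\gamma)\setminus Cn(\emptyset)$. Every larger upper set of $B_s$ contains $u_{p(s,\gamma)}\wedge\gamma$. Therefore

$$cut_{B_s}(\gamma)=C,\qquad Cn(C)\cap\mathcal L=S_s(\gamma).\tag{2}$$

**Step 5: The induction step.** Let $\gamma\in R_s$ and $s'=s\gamma$, with $C$ as above. Since $C$ is an upper set and $\gamma\notin S_s(\gamma)$, (I3) and (2) give:

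**(G)** If $C$ contains a guard at $(\pi,S)$, then $S\subseteq S_s(\gamma)$, and no entry of $s'$ after $\pi$ belongs to $S$.

*The blocks extending $s'$ survive.* Let $s'$ be a prefix of $g$, and take a sentence of block $g$ with tag $t$. It belongs to $B_s$ by (I1). The guard $v_{p(s,\gamma)}\wedge(\gamma\vee t)$ belongs to $C$ by (I2), so $C\cup\{\neg\gamma\}\vdash t$. The second conjunct of the sentence follows from $K_g$, and

$$K_g\subseteq K_{s'}\subseteq Cn(S_s(\gamma)\cup\{\neg\gamma\}).$$

So the sentence belongs to $B_{s'}$. This proves (I1) for $s'$.

*Every survivor outside $C$ lies in a block that covers $s'$.* Let $x\in B_{s'}\setminus C$ have tag $t$ and lie in block $g$. If $s'$ is a prefix of $g$, then $g$ covers $s'$ vacuously. Otherwise write $g=\rho\tau$ and $s'=\rho\sigma\gamma$, where $\rho$ is their longest common prefix. It is also the longest common prefix of $g$ and $s$.

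Let $\Gamma$ be the set of sentences $\alpha$ such that some guard $v_q\wedge(\alpha\vee t)$ belongs to $C$. Every world of $M_s(\gamma)$ falsifies a member of $\Gamma$. Indeed, suppose that one satisfied all of $\Gamma$. No sentence of $C$ has tag $t$, so making $t$ false and all other new atoms true would give a model of $C\cup\{\neg\gamma,\neg x\}$. This contradicts the survival of $x$.

Each guard contributing to $\Gamma$ comes from a step $(h,\alpha)$ of $g$, with $q=p(h,\alpha)=(\pi,S)$. By (P1) and (I2), $\pi$ is a prefix of both $g$ and $s$, and hence of $\rho$. By (P1) and (G), $S=S_h(\alpha)\subseteq S_s(\gamma)$. There are two cases.

Case 1) $h\alpha$ is a prefix of $\rho$. Then $\gamma\in K_s\subseteq K_{h\alpha}\subseteq Cn(S\cup\{\neg\alpha\})$. So $\alpha$ is true throughout $M_s(\gamma)$.

Case 2) $h=\rho\mu$, where $\mu\alpha$ is a prefix of $\tau$. By (P1), $\alpha$ is a peak of $\tau$ over $\rho$, and $S=S_\rho(\alpha)$. By (G), every entry $\delta$ of $\sigma\gamma$ satisfies $\delta\le_\rho\alpha$.

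Since $M_s(\gamma)\neq\emptyset$, Case 2 occurs. Among the members of $\Gamma$ that fall under it, let $\alpha$ be the earliest in $\tau$. The others are later peaks, so they belong to $S_\rho(\alpha)\subseteq S_s(\gamma)$ and are true throughout $M_s(\gamma)$. Thus every world of $M_s(\gamma)$ falsifies this one sentence $\alpha$, and

$$(\alpha\to\gamma)\in S_s(\gamma)\subseteq K_{s'}.$$

This is the covering condition for the last entry of $\sigma\gamma$. Moreover $\tau$ is non-empty, so $g$ is not a prefix of $s$, and $x\notin U_s$ by (I2). Then (I4) supplies the covering condition for the entries of $\sigma$. Hence $g$ covers $s'$.

By (H), every survivor outside $C$ lies in block $s'$ or in a lower block. The set $C$ survives and lies in blocks of prefixes of $s$. So $U_{s'}$ is the union of $C$ and block $s'$, and (I4) holds for $s'$.

For (I2), block $s'$ supplies the belief sentences and guards for the sentences fresh at $s'$. The set $C$ supplies those for $S_s(\gamma)\setminus Cn(\emptyset)$, whose positions are unchanged, and it has no other belief sentences. Finally, (I3) holds for the guards in $C$ by (G) and because the sentences above them survive. For block $s'$ it holds by the remark in Step 4. This completes the induction.

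**Step 6: Arbitrary sequences.** We show by induction that for each $\sigma$ there is a history $s$ with $A-\sigma=B_s$ and $K_{\sigma\tau}=K_{s\tau}$ for all $\tau$. Suppose that $s$ serves for $\sigma$.

If $\alpha\notin E_s$, then $B_s-\alpha=B_s$ by (1), and $s$ serves for $\sigma\alpha$ by idleness. Otherwise let $\gamma\in R_s$ be similar to $\alpha$. By (P2) and (2), the two sentences have the same cut in $B_s$, and this cut implies $\alpha\leftrightarrow\gamma$. So $B_s-\alpha=B_{s\gamma}$, and $s\gamma$ serves by reciprocity.

Now (1) gives $Cn(A-\sigma)\cap\mathcal L=K_\sigma$ for every $\sigma$. ∎

**Proof of Corollary 9**

AGM contractions are monotone withdrawals by Theorem 5. It therefore suffices to derive covering from upper preservation. For $\nvdash\gamma$, recovery, (÷2) and Lemma 14(c) give

$$[K_{\sigma\gamma}]=[K_\sigma]\cup M_\sigma(\gamma).$$

Let $\tau$ cover $\gamma_1\dots\gamma_n$ over $\rho$. Let $\alpha$ be the peak for $\gamma_i$, with $\mu\alpha$ the corresponding prefix of $\tau$. By Lemmas 15(b) and 14(c), $S_{\rho\gamma_1\dots\gamma_{i-1}}(\gamma_i)$ includes $S_\rho(\alpha)$ and contains $\alpha\to\gamma_i$. With Lemma 15(a) we obtain

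$$M_{\rho\gamma_1\dots\gamma_{i-1}}(\gamma_i)\subseteq M_\rho(\alpha)=M_{\rho\mu}(\alpha)\subseteq[K_{\rho\tau}].$$

Hence $[K_{\rho\gamma_1\dots\gamma_n}]\subseteq[K_{\rho\tau}]$. ∎

**Proof of Theorem 10**

We may assume $n\ge2$. Take a finite language with worlds $w_0,\dots,w_m$, where $m\ge n+3$. Let $[K]=\{w_0\}$ and $G=\{w_3,\dots,w_m\}$, so that $|G|>n$.

A set of worlds is *0-closed* if it contains $w_0$. It is *1-closed* if, in addition, it contains $w_1$ whenever it includes $G$. For $e\in\{0,1\}$, let $A^e$ contain one sentence defining each $e$-closed set. Rank each sentence by the least index of a counter-model, with the tautology on top. This is an ensconcement, since the first counter-model of a sentence satisfies all higher sentences.

For an $e$-closed set $X$, let $A^e_X$ consist of the members of $A^e$ true throughout $X$. Its set of models is $X$. Each $X\cup\{w_0,\dots,w_i\}$ is $e$-closed, and these are the model sets of the non-empty upper sets of $A^e_X$. So if $\alpha$ is true throughout $X$ and has first counter-model $w_j$, then $w_j$ is the only counter-model of $\alpha$ that satisfies its cut. Consequently

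$$A^e_X-\alpha=A^e_Y,\quad\text{where $Y$ is the least $e$-closed superset of }X\cup\{w_j\}.\tag{3}$$

Put $e(\sigma)=0$ if $\sigma$ has an entry in $K\setminus Cn(\emptyset)$ and the first such entry has first counter-model $w_2$. Otherwise put $e(\sigma)=1$. Define $K_\sigma=Cn(A^{e(\sigma)}-\sigma)$.

(b) If $\rho$ has an entry in $K\setminus Cn(\emptyset)$, take $A_\rho=A^{e(\rho)}-\rho$. This works for continuations of every length. Otherwise take $A_\rho=A^0$. By (3), $n$ contractions cannot add all of $G$, so $A^0$ and $A^1$ yield the same belief sets for sequences of length at most $n$.

(a) The one-step postulates and upper preservation follow from (b) and Lemma 16. Deleting a vacuous step does not change $e$, so idleness holds.

Reciprocity needs checking only when $\sigma$ has no entry in $K\setminus Cn(\emptyset)$. Its hypothesis then holds for both $A^0$ and $A^1$, and implies that $\alpha$ and $\gamma$ are both tautologies or have the same first counter-model. So $e(\sigma\alpha\tau)=e(\sigma\gamma\tau)$, and Lemma 16 applies.

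Finally, let $\alpha_i$ be false exactly at $w_i$. Then $\alpha_2<_\varepsilon\dots<_\varepsilon\alpha_m$, so $\tau=\alpha_2\alpha_3\dots\alpha_m$ covers $\sigma=\alpha_3\dots\alpha_m$ over $\varepsilon$. But $e(\tau)=0$ and $e(\sigma)=1$, so (3) gives $\alpha_1\in K_\tau\setminus K_\sigma$. ∎

**Proof of Corollary 11**

One direction is Lemma 16. For the other, let $\mathcal L_0$ be generated by a finite non-empty set of $k$ atoms that includes those of the report. Restrict the inputs to $\mathcal L_0$ and intersect each $K_\sigma$ with $\mathcal L_0$. The relations $<_\sigma$ on $\mathcal L_0$ are unchanged, so all the postulates are inherited.

Apply the construction of Theorem 8. Each $R_h$ is finite. Each step strictly shrinks the belief set, so histories have length less than $2^k$. There are therefore finitely many positions and guards, and finitely many belief sentences up to equivalence. Equivalent belief sentences are tied and survive together, so we may keep one from each class. Renaming the new atoms as atoms of $\mathcal L$ outside $\mathcal L_0$ gives the required base.

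The number of atoms in this base is bounded by a computable function of $k$. A finite search through the ensconcements on that many atoms, up to logical equivalence, decides the property. ∎

**Proof of Theorem 12**

*From ensconcement to postulates.* By Lemma 16, only the last three postulates need proof, and finitude is clear. Put $B_\sigma=A-\sigma$. Induction on $\sigma$, using Definition 1, gives $B_\sigma=A\cap K_\sigma$. So a generator $\beta\in K_\sigma$, with $Cn(\beta)=K_\tau$, is equivalent to the subset $D_\beta=B_\tau\setminus Cn(\emptyset)$ of $B_\sigma$.

**Retention.** We may assume $\nvdash\alpha$. By Lemma 13(b), the hypothesis gives $cut_{B_\sigma}(\alpha)\vdash\alpha\vee\beta$. Hence all of $D_\beta$ survives.

**Rigidity.** By ($\preceq$1), an upper set of $B_\sigma$ implies $\beta$ iff it includes $D_\beta$. By Lemma 13, $\beta<_\sigma\gamma$ iff some upper set implies $\gamma$ but not $\beta$. This holds iff some member of $D_\beta$ is strictly below every member of $D_\gamma$, which does not depend on $\sigma$.

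*From postulates to ensconcement.* Let $A$ contain one generator for each of the finitely many sets $K_\tau$, and order it by $\le_\varepsilon$. By Lemma 14(a,b), this is an ensconcement.

First, every $S_\sigma(\delta)$ with $\nvdash\delta$ is one of the sets $K_\tau$. Starting at $\sigma$, keep contracting by a current belief outside $S_\sigma(\delta)$, as long as there is one. By Lemmas 15(b) and 14(c), all of $S_\sigma(\delta)$ is retained. Each step strictly shrinks the belief set, so by finitude the process ends at $S_\sigma(\delta)$.

We now prove $A-\sigma=A\cap K_\sigma$ by induction. This suffices, since $A\cap K_\sigma$ contains a generator of $K_\sigma$. The case $\sigma=\varepsilon$ and the vacuous steps are immediate. Let $B=A\cap K_\sigma$ and $\alpha\in K_\sigma\setminus Cn(\emptyset)$. By rigidity, the ordering of $B$ agrees with $\le_\sigma$. Thus $C=B\cap S_\sigma(\alpha)$ is an upper set of $B$, and $Cn(C)=S_\sigma(\alpha)$ by the preceding paragraph.

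Choose $\delta<_\sigma\alpha$ with $S_\sigma(\delta)$ minimal under inclusion. This is possible because $\bot<_\sigma\alpha$ and there are finitely many such sets. Let $\beta_0\in B$ generate $S_\sigma(\delta)$. Then $\beta_0\vdash\alpha$. Also $\alpha\le_\sigma\beta_0$, since $\delta<_\sigma\beta_0<_\sigma\alpha$ would contradict minimality. Every upper set larger than $C$ therefore contains $\beta_0$, and $C=cut_B(\alpha)$.

So $\beta\in B$ survives iff $\alpha\vee\beta\in S_\sigma(\alpha)$. By Lemma 14(c) and retention, this holds iff $\beta\in K_{\sigma\alpha}$. ∎
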